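# Inverse Filtering Without Time Stamps: The Blackwell Measure Determines Almost Every Hidden Markov Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse filtering recovers the parameters of a hidden Markov model (HMM) from consecutive posteriors of its filter. We ask what can be recovered when the order of the posteriors is lost, so that only their stationary distribution, the Blackwell measure, is available. For all numbers of states and observations, we prove that this measure identifies almost every HMM among all ergodic finite-alphabet HMMs on the same states. The branches of the filter are allowed to overlap. The sensor is the widest finitely supported convolution factor of a log-odds distribution, and the transition matrix then follows from a moment formula. The proof rests on a zero–one law for exponential-sum divisors in holomorphic families of entire functions. For two states and two observations we settle every positive full-rank case: the only ambiguity is the exchange of the flip probabilities $p$ and $1-p$ in a binary symmetric HMM. As an application, we calibrate the true sensor of an adversary with a mismatched filter from unordered snapshots.

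**Index Terms:** inverse filtering, hidden Markov models, Blackwell measure, identifiability, remote calibration

## I. Introduction

A hidden Markov model consists of a Markov chain $x_k\in\{1,\dots,X\}$ and noisy measurements $y_k\in\{1,\dots,Y\}$, with

$$\Pr[x_{k+1}=j\mid x_k=i]=P_{ij},\qquad \Pr[y_k=y\mid x_k=i]=B_{iy}.$$

Let $b_y$ be column $y$ of $B$, and let $D_y=\operatorname{diag}(b_y)$. The posterior of the state obeys the filter recursion

$$\pi_k=T(\pi_{k-1},y_k),\qquad T(\pi,y)=\frac{D_yP^T\pi}{\sigma_y(\pi)},\qquad \sigma_y(\pi)=b_y^TP^T\pi. \tag{1}$$

Mattila, Rojas, Krishnamurthy and Wahlberg [1] showed how to recover $P$ and $B$ from a run of this filter. Every equation in their method couples $\pi_{k-1}$ with $\pi_k$. Such pairs are unavailable if an adversary's beliefs are intercepted only occasionally, or if one belief is intercepted from each member of a fleet. The data then form an unlabeled cloud of points on the simplex. This leads to the following question:

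> *Does the stationary distribution of the posterior, with no information about which posterior follows which, determine $P$ and $B$?*

One might expect not, since the stationary law of a directly observed chain says little about its transitions. We show that with a noisy sensor the answer is almost always yes.

### A. Main Results and Outline

- The stationary law of the posterior identifies almost every HMM (Theorem 1). Competing models need not be positive or of full rank, and may have any finite number of observations.
- For two states we remove the word "almost" and find the exceptions (Theorem 2).
- We describe how $B$ and $P$ are read off from the law (Theorems 3 and 5). The main tool is a zero–one law (Theorem 4) that carries a statement from quickly forgetting filters to almost all filters.
- Finitely many moments give a $\sqrt N$-consistent estimator (Corollary 1), and remote sensor calibration needs no time stamps (Corollary 2).

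Section II states the problem and the identifiability theorems, and Section III develops the reconstruction. Section IV treats counter-adversarial systems. Section V gives examples that delimit the results. Proofs are in the appendices.

### B. Related Work

Inverse filtering for HMMs began in [2], with $P$ known. The closest work is [1], which identifies both matrices from $X+1$ updates in general position per observation symbol. Estimation of an adversary's beliefs and sensors is developed further in [3]–[5]. These works use time-ordered data. To our knowledge, the question above has not been considered.

The stationary law of (1) was introduced by Blackwell [6]. Its uniqueness [7], its analytic dependence on the model [8] and its fractal properties [9] have been studied with the model given. Our Lemma 1 follows the method of Han and Marcus [8].

In fractal geometry, Feng and Wang [10] ask which systems of similarities generate a given set, under a separation condition. Zhang [11] studies the corresponding question for self-similar measures through the zeros of the Fourier transform, which in the homogeneous case is an infinite product of exponential sums. The maps (1) are nonlinear, have state-dependent weights and may overlap, so neither separation nor a product formula is available.

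Theorem 4 adapts an idea of Lelong and Tsuji. They showed that, in a holomorphic family of entire functions, the zero-free members form either a polar set or the whole family; see Eremenko [12, Prop. 2]. We track an entire exponential-sum divisor in place of a single zero.

## II. Preliminaries and Problem Formulation

### A. Notation

Throughout, $X,Y\ge2$ and $d=X-1$. The set $\Theta$ of elementwise positive row-stochastic pairs $\theta=(P,B)$ is regarded as an open convex subset of a Euclidean space. "Almost every" (a.e.) and "null" refer to Lebesgue measure. We write $A_*m$ for the image of a measure $m$ under a map $A$, and $*$ for convolution. We often use the fact that a nonzero real-analytic function on a connected open set vanishes only on a null set.

### B. The Blackwell Measure

A probability measure $\mu$ on the simplex is *invariant* for a stochastic pair $(P,B)$ if, for all continuous $F$,

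$$\int F\,d\mu=\sum_y\int \sigma_y(\pi)\,F(T(\pi,y))\,d\mu(\pi). \tag{2}$$

Terms with $\sigma_y(\pi)=0$ are omitted. Each $\theta\in\Theta$ has exactly one invariant measure [7], its *Blackwell measure* $\mu_\theta$. It is the law of the posterior given the infinite past, and has compact support in the interior of the simplex.

Two observation matrices are *equivalent* if they agree after deleting zero columns, adding together proportional columns, and permuting columns. These operations do not change (2).

**Problem 1 (Inverse Filtering Without Time Stamps).** Given $\mu_\theta$, reconstruct $P$, and $B$ up to equivalence.

### C. Identifiability Without Time Stamps

The following is our main result.

**Theorem 1.** *For a.e. $\theta=(P,B)\in\Theta$ the following holds. Let $(P',B')$ be any stochastic pair with $X$ states and any finite number of observations. If $\mu_\theta$ is invariant for $(P',B')$, then either*

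1. *$P'=P$ and $B'$ is equivalent to $B$, or*
2. *$P'=I$ and all rows of $B'$ are equal.*

In the second alternative the filter never moves, so every measure is invariant. Ergodicity of $P'$ excludes it.

The exceptional set is not empty. For two states it can be determined.

**Theorem 2.** *Consider positive pairs with $X=2$, $\det P\neq0$ and $\operatorname{rank}B=2$.*

1. *Over all finite alphabets, the Blackwell measure and the sign of $\det P$ determine $P$, and $B$ up to equivalence.*
2. *Two inequivalent pairs with $Y=2$ have the same Blackwell measure if and only if, up to relabeling observations, they are $(S_p,S_q)$ and $(S_{1-p},S_q)$ for some $p,q$, where*

$$S_p=\begin{bmatrix}1-p&p\\p&1-p\end{bmatrix}.$$

### D. Direct Approach to the Problem

If the images of $\operatorname{supp}\mu_\theta$ under the $Y$ filter maps are well separated, one can try to find them as clusters and fit a map to each. This fails on an open set of models. Already for $X=Y=2$ the support can be an interval (Section V), which supplies two numbers for four unknowns. We must therefore use the measure itself.

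## III. Inverse Filtering by Factoring the Blackwell Measure

We first write the filter in coordinates where the sensor acts by convolution. We then isolate the sensor, and finally recover $P$.

### A. The Filter in Log-Odds Coordinates

With Section IV in mind, let the data come from $(P,B)$ while the filter uses $(\hat P,\hat B)$. The parameter space $\mathcal P$ is $\Theta$ in the *matched* case $(\hat P,\hat B)=(P,B)$, and $\Theta\times\Theta$ in the *mismatched* case.

For a positive vector $v$, let $z(v)=(\log([v]_j/[v]_X))_{j\le d}$. Put $a_y=z(\hat b_y)$, and define $f$ by $f(z(\pi))=z(\hat P^T\pi)$. Then

$$z(\pi_k)=a_{y_k}+f(z(\pi_{k-1})).$$

Let $g_y(z)=f(a_y+z)$, and let $g_w=g_{w_1}\circ\dots\circ g_{w_n}$ for a word $w$. These maps are contractions (Appendix A). Hence every infinite word $\omega$ defines a point $\Phi(\omega)=\lim_n g_{\omega_1\cdots\omega_n}(0)$. Let $\Lambda$ be the compact set of all these points.

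In the stationary regime, $z(\pi_0)=a_{y_0}+\Phi(y_{-1}y_{-2}\cdots)$. Let $\lambda_i$ and $\rho_i$ be the laws of $z(\pi_0)$ and of $\Phi(y_{-1}y_{-2}\cdots)$ given $x_0=i$. Since $y_0$ is independent of the past given $x_0$,

$$\lambda_i=\beta_i*\rho_i,\qquad \beta_i=\sum_yB_{iy}\,\delta_{a_y}. \tag{3}$$

All finite words have positive probability, so $\operatorname{supp}\rho_i=\Lambda$.

In the matched case, $\lambda_X$ can be computed from $\mu=\mu_\theta$. For a measure $m$ compactly supported in the open simplex, let $m^\sharp$ be the image of $[\pi]_X\,m(d\pi)$ under $z$. This operation is invertible. With $\nu=P^T_*\mu$ and $\bar\pi$ the stationary vector of $P$, we have $\mu^\sharp=[\bar\pi]_X\lambda_X$ and $\nu^\sharp=[\bar\pi]_X\rho_X$. Thus

$$\mu^\sharp=\beta_X*\nu^\sharp. \tag{4}$$

This also follows directly from (2), because $\sigma_y(\pi)[T(\pi,y)]_X=B_{Xy}[P^T\pi]_X$.

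### B. Isolating the Sensor

A *finite factor* of a measure $\lambda$ is a finitely supported probability measure $\beta'$ such that $\lambda=\beta'*\rho'$ for some compactly supported positive measure $\rho'$. By (3), the sensor supplies one. The next theorem says that the past supplies no others.

**Theorem 3.** *For a.e. parameter in $\mathcal P$, matched or mismatched, and every $i$, each finite factor $\beta'$ of $\lambda_i$ satisfies $\beta_i=\beta'*\gamma$ for a finitely supported signed measure $\gamma$. In particular, up to translation, $\beta_i$ is the unique finite factor whose support has the largest Euclidean diameter.*

We call this factor the *widest*. To prove the theorem, we project along $u\in(0,\infty)^d$ and consider

$$H(t)=\int e^{t\,u\cdot z}\,d\lambda_i(z),\qquad F(t)=\int e^{t\,u\cdot z}\,d\beta_i(z). \tag{5}$$

A family $(H_\theta)_{\theta\in\Omega}$ of entire functions, with $\Omega\subset\mathbb C^n$ open and connected, is *admissible* if it is jointly holomorphic, $H_\theta(0)=1$, and $|H_\theta(t)|\le Ce^{\tau|t|}$ with $C,\tau$ locally uniform in $\theta$.

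**Lemma 1.** *Each $\Phi(\omega)$ is real-analytic on $\mathcal P$. So is $\int G(\theta,z)\,d\rho_i(z)$ for every real-analytic $G$ on $\mathcal P\times\mathbb R^d$. The functions (5) extend to admissible families on a complex neighborhood of $\mathcal P\times(0,\infty)^d$.*

Call a compactly supported probability measure $\rho$ on $\mathbb R$ *free* if $\kappa*\rho\ne0$ for every nonzero complex combination $\kappa$ of point masses on a locally finite set. The set may be infinite. For example, $\delta_0$ is free, while the uniform law on an interval is not.

**Lemma 2.** *There is a nonempty open set $U\subset\Theta$ such that, for a.e. $((\hat P,\hat B),u)\in U\times(0,\infty)^d$, every probability measure with support $u\cdot\Lambda$ is free.*

An *exponential sum* is a function $E(t)=\sum_{j=1}^mc_je^{s_jt}$ with distinct $s_j\in\mathbb C$ and nonzero $c_j\in\mathbb C$. It *divides* $H$ if $H/E$ is entire. Write $\mathcal Lm(t)=\int e^{ts}\,dm(s)$.

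**Lemma 3.** *Let $\beta$ be a finitely supported probability measure on $\mathbb R$, let $\rho$ be free, and let $E$ divide $\mathcal L(\beta*\rho)$. Then $E$ divides $\mathcal L\beta$. If $E=\mathcal L\beta'$ for a real measure $\beta'$, then $\beta=\beta'*\gamma$, where $\gamma$ is real and has finite support in the group generated by the supports of $\beta$ and $\beta'$.*

The case $\rho=\delta_0$ is a form of Ritt's division theorem [13].

The set $U$ consists of filters that forget very quickly, so that $\Lambda$ is a thin Cantor set. The following result removes this restriction.

**Theorem 4 (Zero–One Law).** *Let $H_\theta$ and $F_\theta$ be admissible families on $\Omega\subset\mathbb C^n$. Call $\theta$ good if every exponential sum that divides $H_\theta$ also divides $F_\theta$. If the good points contain a subset of $\mathbb R^n$ of positive measure, then a.e. point of $\Omega\cap\mathbb R^n$ is good.*

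### C. Reconstructing $P$ from Moments

Once $\beta_X$ is known, (4) gives $\nu$. It remains to find the linear map that carries $\mu$ to $\nu$, without any matched pairs of points. For a measure $m$ on the simplex, put $\Sigma(m)=\int\pi\pi^Tdm$. When $\Sigma(m)$ is invertible, let $V(m)$ be the matrix with columns

$$\int\big(\pi^T\Sigma(m)^{-1}\pi\big)^j\,\pi\,dm(\pi),\qquad j=0,\dots,X-1.$$

Similar weighted centroids are used in affine image registration [14]. For invertible $A$ we have $\Sigma(A_*m)=A\Sigma(m)A^T$, and hence

$$V(A_*m)=A\,V(m). \tag{6}$$

**Theorem 5.** *For a.e. $\theta\in\Theta$, the matrices $P$, $\Sigma(\mu)$ and $V(\mu)$ are invertible, and $P^T=V(\nu)V(\mu)^{-1}$.*

### D. Summary of the Reconstruction

For a.e. $\theta$, the following steps solve Problem 1. They do not require knowledge of $Y$.

1. Take the widest finite factor of $\mu^\sharp$.
2. Translate it so that each function $e^{[z]_j}$ has integral one. The result is $\beta_X$.
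3. For each atom $a$, of mass $c$, form the column $c\,(e^{[a]_1},\dots,e^{[a]_d},1)^T$ of $B$.
4. Deconvolve (4) to obtain $\nu$, and apply Theorem 5.

These steps act on the exact law. With finitely many samples, one can match moments instead.

**Corollary 1.** *For each compact $\mathcal K\subset\Theta$ there is an order $r$ with the following property. Draw $N$ independent samples from $\mu_\theta$. Let $\theta_N\in\mathcal K$ minimize the Euclidean distance between the model moments and the sample moments of order at most $r$. For a.e. interior point $\theta$ of $\mathcal K$, the error of $\theta_N$, up to a permutation of the observations, is $O_P(N^{-1/2})$.*

## IV. Application to Counter-Adversarial Autonomous Systems

In the remote calibration problem [1, Problem 3], an adversary measures our state through a sensor $B$ and filters with its own estimates $(\hat P,\hat B)$. We know our state and want the true $B$. Under the conditions of [1, Theorem 5], each action reveals the adversary's current belief.

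The solution in [1] reconstructs $\hat P$, $\hat B$ and the whole observation sequence. Suppose instead that we have only isolated snapshots of our state and the simultaneous belief. Their stationary law gives $\lambda_1,\dots,\lambda_X$.

**Corollary 2.** *For a.e. $(P,B,\hat P,\hat B)$, the following rule returns $B$ up to a permutation of its columns. For each $i$, list the atoms of the widest finite factor of $\lambda_i$ in lexicographic order, and take their masses as row $i$.*

This follows from Theorem 3, because the $a_y$ are almost always distinct and translations preserve lexicographic order. The adversary's model sets the *positions* of the atoms, while its true sensor sets their *masses*. The rule uses neither $P$ nor $\hat P$.

## V. Examples

### A. The Support Is Not Enough

Take $(P,B)=(S_{0.1},S_{0.6})$. On the odds $s=[\pi]_1/[\pi]_2$, the filter maps are $T_1=\frac23A$ and $T_2=\frac32A$, where $A(s)=(9s+1)/(s+9)$. Let $l$ and $r=1/l$ be their positive fixed points. Since $A(9/4)=17/9$, we have $r>9/4$, and so $T_1r>1>T_2l$. The two images of $[l,r]$ cover it, and the support is this interval. The same holds for all nearby models, yet by Theorem 2 their Blackwell measures are pairwise distinct.

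### B. Different Sensors with the Same Measure

Let $(P_0,B_0)$ be a positive full-rank model with $X=Y=2$ and Blackwell measure $\mu_0$. The positive full-rank model $(P_0\otimes P_0,B_0\otimes B_0)$ has as its Blackwell measure the law of $\alpha\otimes\alpha'$, where $\alpha,\alpha'$ are independent with law $\mu_0$. Now put

$$P'_{(i,j),(i',j')}=[P_0]_{ji'}\,\mathbf 1\{j'=i\},\qquad B'_{(i,j),y}=[B_0]_{iy}.$$

This chain is ergodic, since $P'^2=P_0\otimes P_0$. Its filter sends $\alpha\otimes\alpha'$ to $T(\alpha',y)\otimes\alpha$ with probability $\sigma_y(\alpha')$, so it preserves the same law. One sensor has four symbols and the other has two. Thus Theorem 1 needs an exceptional set even for the recovery of $B$.

### C. The Alphabet Must Be Finite

Draw the states independently from $\bar\pi$. In state $i$, let the sensor output a point of the simplex with law $[\pi]_i\,\mu_\theta(d\pi)/[\bar\pi]_i$. The posterior equals the output and has law $\mu_\theta$. Hence every Blackwell measure also arises from a memoryless model if infinite alphabets are allowed.

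## VI. Conclusions and Future Work

For almost every HMM, inverse filtering does not need the order of the posteriors. Two questions remain open. For $X\ge3$ we have not described the exceptional set. In particular, we do not know whether two positive full-rank models can share a Blackwell measure and have inequivalent sensors. We also have no effective bound on the order $r$ in Corollary 1.

## Appendix A: Proof of Lemma 1

Give $\mathbb C^d$ the norm $\max_{i,j\le X}|[z]_i-[z]_j|$, where $[z]_X=0$. At a real point, the Jacobian of $f$ is induced by the positive stochastic matrix with entries $\hat P_{ji}[\pi]_j/[\hat P^T\pi]_i$. Its norm is at most the Dobrushin coefficient of that matrix, which is less than one.

Fix a real parameter and a compact convex set containing $0$ and the bounded set $f(\mathbb R^d)$. Let $\mathcal N$ be a sufficiently small complex $\delta$-neighborhood of this set. There is $\eta<1$ such that, for all sufficiently close complex parameters, each $g_y$ is a holomorphic $\eta$-contraction of $\mathcal N$ into itself. Thus $\Phi(\omega)$ is a uniform limit of holomorphic functions of the parameter.

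Given $x_0=i$, the word $y_{-1}\cdots y_{-n}=w$ has probability

$$p(w)=[P^TD_{w_1}\cdots P^TD_{w_n}\bar\pi]_i/[\bar\pi]_i.$$

This is holomorphic in the parameter, and $\sum_yp(wy)=p(w)$. After shrinking the parameter neighborhood, $\sum_{|w|=n}|p(w)|\le C\eta^{-n/2}$. If $G$ is holomorphic and Lipschitz on $\mathcal N$, consecutive terms of the sequence $\sum_{|w|=n}p(w)G(g_w(0))$ therefore differ by $O(\eta^{n/2}\operatorname{Lip}G)$. The limit is holomorphic, and equals $\int G\,d\rho_i$ for real parameters.

Any real-analytic $G$ is covered by taking $\delta$ small. The choice $G=e^{t\,u\cdot z}$ gives the bound $Ce^{\tau|t|}$. Finally, the extensions to balls centered at real points agree on overlaps, by the identity theorem. ∎

## Appendix B: Proof of Lemma 2

We drop the hats.

*Step 1. Choice of $U$.* Choose a positive $B_*$ whose first $d$ rows are equal, with $a_y=\alpha_y\mathbf 1$ and $\alpha_1<\dots<\alpha_Y$. Let $P_\varepsilon$ have its first $d$ rows uniform and its last row equal to $(1-\varepsilon,\dots,1-\varepsilon,1+d\varepsilon)/X$. For this model, every coordinate of $f$ equals

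$$\log\frac{1-\varepsilon[\pi]_X}{1+d\varepsilon[\pi]_X}.$$

Its $j$th partial derivative is $\varepsilon X[\pi]_X[\pi]_j+O(\varepsilon^2)$, in $C^1$ on compact sets.

Let $Q=[-R,R]^d$ with $R=1+\max_y|\alpha_y|$. There is a constant $L_0$ such that, for each small $\varepsilon$, the following hold on some neighborhood $U_\varepsilon$ of $(P_\varepsilon,B_*)$:

- $\|f\|_\infty\le L_0\varepsilon$, and $a_y+f(\mathbb R^d)\subset Q$.
- On $Q$, each entry of $Df$ lies in $[\varepsilon/L_0,L_0\varepsilon]$ and has an $L_0$-Lipschitz logarithm.
- Each entry of $a_{y+1}-a_y$ is at least $1/L_0$.

Below, $\asymp$ means comparability with constants independent of $\varepsilon$, $u$ and $w$. Put $\psi_w=u\cdot(g_w\circ f)$. Its gradient is $u^T$ times a product of positive Jacobians. If the argument moves within $Q$, the points at which successive Jacobians are evaluated move by geometrically decreasing amounts. Each entry of the product therefore changes by a bounded factor. Changing the column also costs a bounded factor. Hence all partial derivatives of $\psi_w$ on $Q$ are $\asymp s_w$ for a single number $s_w>0$. Since $\psi_{wy}(z)=\psi_w(a_y+f(z))$, we have $s_{wy}\asymp\varepsilon s_w$.

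Let $K=u\cdot\Lambda$, $K_w=u\cdot g_w(\Lambda)$ and $\ell_w=\operatorname{diam}K_w$. The *children* of $K_w$ are the sets $K_{wy}=\psi_w(a_y+\Lambda)$. By the above, they are ordered from left to right by $y$, and there is $L\ge1$, independent of $\varepsilon$, with

$$\operatorname{dist}(K_{wy},K_{wy'})\ge\ell_w/L\quad(y\ne y'),\qquad \varepsilon\ell_w/L\le\ell_{wy}\le L\varepsilon\ell_w. \tag{7}$$

Fix a small $\varepsilon<L^{-4}$ and set $U=U_\varepsilon$.

*Step 2. A relation forces two pieces to be translates.* Suppose $\kappa*\rho=0$, where $\operatorname{supp}\rho=K$ and $\kappa\neq0$. Translate $\kappa$ so that it has an atom at $0$. Near $K$, the relation expresses $\rho$ as a finite combination of its nonzero translates. So finitely many nonzero translates of $K$ cover $K$, and one of them contains a relatively open subset of $K$. Hence $K_w+v\subset K$ for some $w$ and some $v\ne0$.

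Let $w'$ be the longest word with $K_w+v\subset K_{w'}$. Then $K_w+v$ meets two children of $K_{w'}$, so $\ell_{w'}/L\le\ell_w\le\ell_{w'}$. By (7):

- Each translated child of $K_w$ has diameter at most $L\varepsilon\ell_{w'}<\ell_{w'}/L$, so it lies in one child of $K_{w'}$.
- Distinct translated children are at distance at least $\ell_{w'}/L^2>L\varepsilon\ell_{w'}$, so they lie in distinct children.

The ordering now gives $K_{wy}+v\subset K_{w'y}$. Moreover, $\ell_{wy}\ge\varepsilon\ell_{w'}/L^2>L^2\varepsilon^2\ell_{w'}$, so this set fits in no child of $K_{w'y}$. We can therefore iterate, and obtain

$$u\cdot\big(\Phi(w'\omega)-\Phi(w\omega)\big)\ \text{is independent of }\omega. \tag{8}$$

Its value is $v\ne0$, so $w\ne w'$.

*Step 3. Condition (8) is exceptional.* Fix $w\ne w'$. By Lemma 1, (8) holds either on a null set or on all of $\Theta\times(0,\infty)^d$. Suppose the latter, and apply it to $(P_\varepsilon,B_*)$ for all small $\varepsilon$.

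For these models, the $g_y$ act on the line $\mathbb R\mathbf 1$ as increasing real-analytic functions, and $\Lambda$ is an infinite compact subset of that line. So $g_w-g_{w'}$ is constant on the line. Common final letters of $w$ and $w'$ can be cancelled, again by analyticity. For a word of length $n\ge1$,

$$\varepsilon^{-n}g_w'(s)\to c_w\,k(\alpha_{w_n}+s)\quad(\varepsilon\to0),\qquad k(s)=\frac{e^s}{(1+de^s)^2},$$

with $c_w>0$. The empty word has derivative one. Thus the two words have the same length, and the two limits coincide. Since $k$ has a unique maximum, their final letters agree, a contradiction. There are countably many pairs $w,w'$, and the lemma follows. ∎

## Appendix C: Proof of Lemma 3

We use two classical facts.

**(F1)** (Pólya; see [15].) The zeros of an exponential sum lie within bounded distance of the rays in the outer normal directions of the sides of $\operatorname{conv}\{\bar s_j\}$. A side of length $\ell$ accounts for $\ell r/2\pi+O(1)$ zeros of modulus at most $r$. A segment counts as two sides.

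**(F2)** (Lindelöf; see [16].) An entire quotient of functions of exponential type has exponential type.

Let $\lambda=\beta*\rho$. After multiplication by a suitable exponential, $\mathcal L\lambda$ is bounded in the right half-plane, and likewise in the left. Its zeros thus satisfy the Blaschke condition $\sum|\operatorname{Re}t|/(1+|t|^2)<\infty$. By (F1), all differences $s_j-s_k$ are real. Multiplying $E$ by an exponential if necessary, we may assume $E=\mathcal L\beta'$ for a finitely supported complex measure $\beta'$ on $\mathbb R$.

Expand $1/E$ in a geometric series about its term of largest exponent, and also about its term of smallest exponent. For large $R$, this gives $1/E=\mathcal L\kappa_\pm$ on $\pm\operatorname{Re}t\ge R$, with absolute convergence. The supports of $\kappa_+$ and $\kappa_-$ are locally finite and lie in the group generated by the $s_j$. The first is bounded above and the second below. Also, $\beta'*\kappa_\pm=\delta_0$.

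The entire function $\mathcal L\lambda/E$ is bounded on the lines $\operatorname{Re}t=\pm R$. By (F2) and the Phragmén–Lindelöf principle, it is bounded between them. For $\varphi\in C_c^\infty(\mathbb R)$,

$$(\kappa_\pm*\lambda*\varphi)(s)=\frac1{2\pi \mathrm i}\int_{\operatorname{Re}t=\pm R}e^{-ts}\,\mathcal L\varphi(t)\,\frac{\mathcal L\lambda(t)}{E(t)}\,dt.$$

Since $\mathcal L\varphi$ decays rapidly in the strip, the two integrals are equal. Hence $((\kappa_+-\kappa_-)*\beta)*\rho=0$. Freeness gives $\kappa_+*\beta=\kappa_-*\beta=:\gamma$. The support of $\gamma$ is locally finite and bounded on both sides, so it is finite. Finally, $\beta'*\gamma=\beta$, and $\gamma$ is real if $\beta'$ is. ∎

## Appendix D: Proof of Theorem 4

We also use the following standard facts [17], [18].

**(F3)** The common zero set of any family of holomorphic functions is analytic, and an analytic set has countably many irreducible components. An analytic subset of an open set in $\mathbb C^n\times\mathbb C^k$ with discrete fibers over $\mathbb C^n$ has dimension at most $n$. If it has pure dimension $n$, it is locally a finite branched covering of an open subset of $\mathbb C^n$.

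**(F4)** The holomorphic image in $\mathbb C^n$ of an analytic set of dimension less than $n$ meets $\mathbb R^n$ in a null set. So does the set $\{h=-\infty\}$, for a plurisubharmonic $h\not\equiv-\infty$ on a connected open set.

A divisor of $H_\theta$ does not vanish at $0$, so it may be normalized by $s_1=0$ and $\sum c_j=1$. Fix $m\ge2$, and let $\mathcal E$ be the complex manifold of normalized data $e=(c,s)$ with $m$ terms. Put

$$W_H=\{(\theta,e)\in\Omega\times\mathcal E: E_e\text{ divides }H_\theta\},$$

and define $W_F$ likewise.

*Step 1. The sets $W_H$ and $W_F$ are analytic.* Fix $(\theta_0,e_0)$. Choose four rays from $0$, at right angles, on each of which the numbers $\operatorname{Re}(s_jt)$ of $e_0$ are distinct. Far out on each ray one term of $E_e$ dominates, uniformly for $e$ near $e_0$. Choose a large circle on which $E_{e_0}$ has no zero.

The circle and the rays divide the plane into a disc and four truncated sectors. For $(\theta,e)$ in a fixed neighborhood of $(\theta_0,e_0)$, the sum $E_e$ has no zeros on their boundaries, and $q=H_\theta/E_e$ satisfies $|q(t)|\le Ce^{\tau|t|}$ there for some $C,\tau>0$.

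Let $\mathcal D$ be one of the five regions. Put $\chi=1$ for the disc, and $\chi(t)=\exp(-4\tau\bar\zeta t)$ for a sector with unit bisector $\zeta$. Consider the equations

$$\frac{E_e(t)}{2\pi \mathrm i}\int_{\partial\mathcal D}\frac{q(t')\chi(t')}{t'-t}\,dt'=H_\theta(t)\chi(t),\qquad t\in\mathcal D. \tag{9}$$

They are holomorphic in $(\theta,e)$. If they hold for all five regions, then $q$ has no poles. Conversely, suppose $q$ is entire. By (F2) and Phragmén–Lindelöf, $q\chi^{1/2}$ is bounded in each sector. So $q\chi$ decays exponentially there, and (9) is Cauchy's formula. By (F3), $W_H$ is analytic. The same argument applies to $W_F$.

*Step 2. The fibers of $W_H$ are discrete.* Fix $\theta$. The zeros of $H_\theta$ are isolated. By Hurwitz's theorem, the order of $E_e$ at any given point is therefore locally constant on the fiber. Two sums in one connected component of the fiber thus have the same zeros, and by Hadamard's theorem they differ by a factor $e^{at}$. The normalization leaves finitely many possibilities. Each component is a point, so the analytic fiber is discrete.

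*Step 3. A bounded function detects degeneration.* Put

$$\Delta(e)=\prod_{j<k}(s_j-s_k),\qquad \phi(e)=\Delta(e)\prod_{j}\big(c_j\Delta(e)\big).$$

Let $(\theta,e)\in W_H$, with $\theta$ in a compact set. By Jensen's formula, $H_\theta$ has at most $C(1+r)$ zeros of modulus at most $r$. By (F1) and $s_1=0$, the $s_j$ are uniformly bounded.

The vector $(E_e(0),\dots,E_e^{(m-1)}(0))$ is also uniformly bounded. Otherwise, divide $E_e$ by the norm of this vector along a sequence where the norm diverges. The resulting functions solve $\prod_j(d/dt-s_j)E=0$, with bounded coefficients and initial data of norm one. A subsequence converges locally uniformly to a nonzero function that vanishes at $0$. This contradicts Hurwitz's theorem, since the $H_\theta$, and hence the $E_e$, have no zeros in a fixed disc about $0$.

Since $E_e^{(k)}(0)=\sum_jc_js_j^k$, Cramer's rule now bounds each $c_j\Delta$. So $\phi$ is bounded. If also $|\phi|\ge\delta>0$, then $|\Delta|$ and all $|c_j|$ are bounded above and away from zero. Thus $e$ stays in a compact subset of $\mathcal E$.

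*Step 4. Components of dimension $n$ reach almost every parameter.* Let $W$ be an irreducible component of $W_H$ of dimension $n$. Define

$$h(\theta)=\sup\{\log|\phi(e)|:(\theta,e)\in W\},$$

with $\sup\emptyset=-\infty$. By Step 3, $h$ is upper semicontinuous, and the supremum is attained over every nonempty fiber.

Let $e_0$ attain it at $\theta_0$. Near $(\theta_0,e_0)$, the set $W$ is a branched covering of some degree $k$, with $e_0$ the only point over $\theta_0$. The product $\Pi(\theta)$ of the values of $\phi$ on the $k$ sheets is holomorphic. We have $k^{-1}\log|\Pi|\le h$, with equality at $\theta_0$. Hence $h$ satisfies the sub-mean inequality on small complex discs centered at $\theta_0$. The inequality is trivial where $h=-\infty$.

So $h$ is plurisubharmonic and not identically $-\infty$. By (F4), $W$ has a point over a.e. real $\theta$.

*Step 5. Conclusion.* For such a component $W$, the projection of $W\cap W_F$ contains almost every good real point. It is therefore not null. By (F4), $W\cap W_F$ has dimension $n$, and irreducibility gives $W\subset W_F$. The components of smaller dimension project to null sets. Taking the countable union over components and over $m$ completes the proof. ∎

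## Appendix E: Proof of Theorem 3

Apply Theorem 4 to (5), with $u$ included in the parameter. The families are admissible by Lemma 1, and Lemmas 2 and 3 provide a good set of positive measure. By Fubini's theorem, for a.e. model, a.e. $u$ is good.

Fix such a model and a finite factor $\beta'$ of $\lambda_i$. Let $\Gamma$ be the countable group generated by the supports of $\beta_i$ and $\beta'$. Choose a good $u$ for which $z\mapsto u\cdot z$ is injective on $\Gamma$. The transform of the projection of $\beta'$ divides $H$, and hence $F$. Lemma 3 with $\rho=\delta_0$ gives a factorization of the projected measures, supported in $u\cdot\Gamma$. By injectivity it lifts to $\beta_i=\beta'*\gamma$.

The convex hull of the support of $\beta_i$ is the Minkowski sum of those of $\beta'$ and $\gamma$, since each vertex of that sum has a unique representation. For $v'\ne0$ we have $\max_\pm|v\pm v'|>|v|$. So $\beta_i$ is strictly wider than $\beta'$ unless $\gamma$ is a point mass. ∎

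## Appendix F: Proof of Theorem 5

By Lemma 1 and (6), it suffices to find one $\theta\in\Theta$ for which $\Sigma(\mu)$ and $V(\mu)$ are invertible.

Consider the following boundary model. From $i<X$, the chain moves to $i+1$ or to $1$ with equal probability. From $X$, it moves to $1$. The sensor reports $1$ in state $1$ and $2$ otherwise. From any prior, the filter knows the state after $X$ steps. The only invariant measure is therefore $m=\sum_iw_i\delta_{e_i}$, where $e_i$ are the vertices of the simplex and $w_i\propto2^{-i}$. Here $\Sigma(m)=\operatorname{diag}(w)$, and $V(m)$ has entries $w_i^{1-j}$. This is a row-scaled Vandermonde matrix with distinct nodes, so it is invertible.

The integrand on the right of (2) is jointly continuous in $\pi$ and the stochastic pair, including at boundary models. Hence $\mu_\theta\to m$ weakly as $\theta$ approaches this model, and nearby $\theta\in\Theta$ have the required property. ∎

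## Appendix G: Proof of Theorem 1

Assume the conclusions of Theorems 3 and 5, and that the vectors $a_y-a_1$, $y\ge2$, are linearly independent over $\mathbb Q$. This excludes a null set. Let $\mu=\mu_\theta$ be invariant for $(P',B')$, and delete the zero columns of $B'$.

*Step 1. The competitor is nondegenerate.* If $P'$ were singular, (2) would place $\operatorname{supp}\mu$ in finitely many proper subspaces. One of them would contain a relatively open subset of the support, and hence the image of the whole support under a long product of the invertible matrices $D_yP^T$. This contradicts the invertibility of $\Sigma(\mu)$.

So $P'$ is invertible, and $P'^T\pi>0$ on the support. Every symbol then occurs with positive probability. Since $\mu$ lives in the open simplex, $B'$ is positive.

Put $\beta=\beta_X$, define $\beta'$ analogously from $B'$, and let $\nu'=P'^T_*\mu$. The derivation of (4) from (2) gives $\mu^\sharp=\beta'*\nu'^\sharp$. By Theorem 3 and cancellation of Laplace transforms,

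$$\beta=\beta'*\gamma,\qquad \nu'^\sharp=\gamma*\nu^\sharp. \tag{10}$$

The rows of $B$ and $B'$ sum to one. Hence $\beta$ and $\beta'$, and therefore $\gamma$, assign integral one to each of $1,e^{[z]_1},\dots,e^{[z]_d}$.

*Step 2. Trivial factorizations.* If $\gamma$ has one atom, this normalization gives $\gamma=\delta_0$. Then $B'$ is equivalent to $B$ and $\nu'=\nu$, so $P'=P$ by (6). If $\beta'$ has one atom, then $\beta'=\delta_0$. The rows of $B'$ are equal and $\nu'=\mu$, so $P'=I$ by (6).

*Step 3. There are no others when $Y\ge3$.* Extend the vectors $a_y-a_1$ to a basis of the rational span of the supports of $\beta$, $\beta'$ and $\gamma$. Divide the basis by an integer $N$ so that it generates a group containing these supports. Measures on this group are Laurent polynomials, and $\beta$ is a monomial times

$$B_{X1}+\sum_{y\ge2}B_{Xy}\,\xi_y^N.$$

For $Y\ge3$, the part not involving $\xi_Y$ is nonconstant and squarefree. The polynomial is thus irreducible, by Eisenstein's criterion in $\xi_Y$.

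*Step 4. The case $Y=2$.* Now $\beta=B_{X1}\delta_{a_1}*(1+\xi^N)$, where $\xi=(B_{X2}/B_{X1})^{1/N}\delta_{(a_2-a_1)/N}$ and powers denote convolution. A nontrivial factorization has $\gamma=c\,\delta_v*q(\xi)$, where $q$ is a nonconstant monic real proper factor of $1+\xi^N$. The polynomial $q$ has a negative coefficient, because the convolution of two positive measures with at least two atoms each has at least three atoms.

There are countably many pairs $(N,q)$. It remains to show that each occurs only for a null set of $\theta$.

Since $q>0$ on $[0,\infty)$, the normalization in Step 1 determines $c$ and $v$ as real-analytic functions on all of $\Theta$. Define a signed measure $m_\theta$ by $m_\theta^\sharp=\gamma_\theta*\nu_\theta^\sharp$. Its moments are real-analytic by Lemma 1. Whenever $(N,q)$ occurs, (10) gives $m_\theta=P'^T_*\mu_\theta$. Then $\Sigma(m_\theta)$ is invertible, and by (6),

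$$m_\theta=\big(V(m_\theta)V(\mu_\theta)^{-1}\big)_*\mu_\theta. \tag{11}$$

Suppose this happens on a set that is not null. Taking moments in (11) and clearing denominators gives analytic identities, which must hold throughout $\Theta$. Compactly supported signed measures are determined by their moments. Hence (11) holds, and $m_\theta\ge0$, on a dense open set.

Now take $a_1\ne a_2$ and $P$ close to a positive matrix of rank one. The support of $\nu^\sharp$ then has diameter less than $|a_2-a_1|/N$. The translates that make up $\gamma*\nu^\sharp$ have disjoint supports, and one has a negative coefficient. So $m_\theta$ fails to be positive on a nonempty open set, a contradiction. ∎

## Appendix H: Proof of Theorem 2

Let invertible matrices act on signed measures on the unit $\ell^1$-circle by

$$\int F\,d(Gm)=\int\|G\pi\|_1\,F(G\pi/\|G\pi\|_1)\,dm.$$

With $M_y=D_yP^T$, equation (2) becomes $\mu=\sum_y(M_y\mu)$. On the odds $s=[\pi]_1/[\pi]_2$, the matrix $M_y$ acts as

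$$T_y(s)=d_yA(s),\qquad d_y=\frac{B_{1y}}{B_{2y}},\qquad A(s)=\frac{P_{11}s+P_{21}}{P_{12}s+P_{22}}.$$

After merging and relabeling, $d_1<\dots<d_Y$ with $Y\ge2$. The support of $\mu$ is the attractor of these injective contractions and has no isolated points. Let $l<r$ be its endpoints.

*Step 1. The measure determines two further points.* Let $\mathcal G_l$ be the group of matrices $G$ that fix the ray $l$ and satisfy $G\mu=\mu$ near $l$.

This group contains no unipotent $G\ne I$. Indeed, after inverting $G$ if necessary, its iterates move a small arc $I_0$ near $l$, with $\mu(I_0)>0$ and $l\notin \bar I_0$, towards $l$. Then $\mu(G^nI_0)=\int_{I_0}\|G^n\pi\|_1\,d\mu\to\infty$, which is impossible. Commutators of triangular matrices are unipotent, so $\mathcal G_l$ is abelian. The same holds for $\mathcal G_r$.

Only $M_1\mu$ contributes to $\mu$ near $l$, and only $M_Y\mu$ near $r$. If $\det P>0$, then $M_1\in\mathcal G_l$ and $M_Y\in\mathcal G_r$. If $\det P<0$, then $T_1r=l$ and $T_Yl=r$, so $M_1M_Y\in\mathcal G_l$ and $M_YM_1\in\mathcal G_r$.

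Each group thus contains a positive matrix. Such a matrix has distinct eigenvalues, and its second eigenline has negative odds. By commutativity, this line is fixed by the whole group. We obtain points $l^*,r^*<0$ that depend only on $\mu$.

If $\det P>0$, then $T_1l^*=l^*$ and $T_Yr^*=r^*$. If $\det P<0$, then $T_1r^*=l^*$ and $T_Yl^*=r^*$. In both cases $l^*\ne r^*$, because $T_Y=(d_Y/d_1)T_1$.

*Step 2. Proof of part 1.* Let $J$ be the Möbius involution that exchanges $l$ with $r$ and $l^*$ with $r^*$. Put $\epsilon=0$ if $\det P>0$, and $\epsilon=1$ otherwise. Then $g=T_1J^\epsilon$ fixes $l$ and $l^*$, while $h=T_YJ^\epsilon$ fixes $r$ and $r^*$. Since $h=(d_Y/d_1)g$, the two maps have a common zero $p_0$ and a common pole $p_\infty$. Also $p_0\ne0$, since otherwise both would be the identity.

Let $k_l$ be the Möbius map that fixes $l$ and $l^*$ and sends $0$ to $\infty$. Define $k_r$ likewise. They commute with $g$ and $h$, respectively, so $k_lp_0=p_\infty=k_rp_0$. The map $k_r^{-1}k_l$ is not the identity, and it fixes $0$ and $p_0$. Hence $\mu$ determines $p_0$, and with it $p_\infty$, $g$ and $h$.

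Given $\epsilon$, we therefore know the zero and the pole of $A$. They are the directions of the columns of $P^{-T}$, and each column sums to one. This determines $P$, and (4) then determines $\beta_X$.

*Step 3. Opposite signs.* Suppose that two pairs with $Y=2$ share $\mu$, with $\det P>0>\det P'$. By Step 2, $T'_y=T_yJ$, so $J$ reverses orientation. Represent it by a matrix with $J^2=I$ that exchanges the rays $l$ and $r$. For suitable $c,c'>0$, the measure $\mu'=cJ\mu$ on $[l,r]$ satisfies

$$\mu=M_1\mu+M_2\mu=M_1\mu'+c'M_2\mu',\qquad \mu'=N_1\mu'+N_2\mu',$$

where $N_1=JM_2J$ and $N_2=JM_1J$.

Both $M_1$ and $N_1$ move every point of $(l,r]$ to the left. The identity $M_1(\mu'-\mu)=M_2(\mu-c'\mu')$ thus shows that $\mu'-\mu$ is supported strictly to the right of $T_2l$. In particular, $\mu'=\mu$ near $l$. So $N_1\in\mathcal G_l$, and $N_1$ commutes with $M_1$.

Say that a signed measure on $[l,r]$ *begins with* $\pm G\mu$ if it vanishes to the left of $Gl$ and equals $\pm G\mu$ near that point. Write $(1-G)m$ for $m-Gm$. Then $(1-M_1)\mu'=\mu'-\mu+c'M_2\mu'$ begins with $c'M_2\mu$, and $(1-N_1)\mu'$ begins with $N_2\mu$. The measure

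$$(1-N_1)(1-M_1)\mu'=(1-M_1)(1-N_1)\mu'$$

therefore begins with both $-c'N_1M_2\mu$ and $-M_1N_2\mu$. With $C=M_1^{-1}M_2$, it follows that

$$(N_1M_2)^{-1}M_1N_2=(JC)^{-2} \tag{12}$$

is a positive multiple of an element of $\mathcal G_l$. So $(JC)^2$ fixes $l$ and $l^*$, and hence also $JCl^*$.

*Step 4. These three points are distinct.* The fixed points of $T_y$ solve $s/A(s)=d_y$. The degree-two rational function $s/A(s)$ runs from $0$ to $\infty$ on each of $(0,\infty)$ and $(p_\infty,p_0)$, so it increases on each. Thus $l^*<r^*$, and

$$T_2l^*<l^*<r^*<T_1r^*<0<T_1r.$$

Hence $Cl^*\notin\{r,r^*\}$, that is, $JCl^*\notin\{l,l^*\}$.

*Step 5. Proof of part 2.* Having three fixed points, the matrix (12) is scalar. So $M_1^{-1}N_1$ is proportional to $N_2M_2^{-1}$ and fixes $l,l^*,r,r^*$. It is then a scalar in $\mathcal G_l$, and hence equals $I$. Thus $M_1=JM_2J$.

It follows that $J$ conjugates the positive nonscalar diagonal matrix $D_1D_2^{-1}$ to its inverse, so $J$ is antidiagonal. It also commutes with the matrix $M_1+M_2=P^T$, so $\mathbf 1^TJ$ is proportional to $\mathbf 1^T$. Hence $J$ is the coordinate swap, and $(P,B)=(S_p,S_q)$ for some $p,q$.

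Conversely, by uniqueness, the Blackwell measure of $(S_p,S_q)$ is invariant under the swap. It is therefore invariant for $(S_{1-p},S_q)$ as well. By part 1, this is the only other model. ∎

## Appendix I: Proof of Corollary 1

By Appendix A, all moments of $\mu_\theta$ extend holomorphically to a common neighborhood of $\Theta$. The analytic sets of pairs $(\theta,\theta')$ whose moments agree up to order $r$ decrease with $r$. Such a sequence stabilizes near the compact set $\mathcal K\times\mathcal K$ [17]. For large $r$, equality of these moments on $\mathcal K$ thus implies equality of the measures. By Theorem 1, for a.e. $\theta$ the fiber of the moment map in $\mathcal K$ consists only of column permutations of $\theta$.

If the Jacobian of the moment map were nowhere injective, the constant rank theorem would give fibers of positive dimension throughout an open subset of $\mathcal K$. So the Jacobian is injective somewhere, and by analyticity almost everywhere. For a.e. $\theta$, compactness then shows that the distance from any $\theta'\in\mathcal K$ to the permutations of $\theta$ is at most a constant times the distance between their moment vectors.

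The sample moments have error $O_P(N^{-1/2})$, and the moments of $\theta_N$ have at most twice that error. ∎
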